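\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\def\I{\mathbb{I}}
\def\PP{\mathsf{P}}
\def\QQ{\mathsf{Q}}
\def\EE{\mathsf{E}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\A{{\bf A}}
\def\cP{{\cal P}}

\begin{document}
\title{On the uniform continuity and the jumps of the projection mapping from strategic measures to occupation measures in absorbing Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Consider an absorbing Markov decision process with a fixed initial distribution, an isolated absorbing state, and Borel state and action spaces, all actions being available at all states. Piunovskiy and Zhang proved that, if the model is semi-continuous, then the projection from strategic measures to occupation measures is weakly continuous exactly when the model is uniformly absorbing. We strengthen this theorem in two ways. First, without any compactness or continuity condition, uniform absorption is equivalent to uniform continuity of the projection. Second, if the transition kernel is setwise continuous in the action, we compute the jump of the projection at every strategic measure; the action space need not be compact. For such kernels, it follows that continuity at a point depends only on the occupation measure, and that continuity at all deterministic stationary strategies implies continuity everywhere. An example shows that both consequences fail for weakly continuous kernels, even with a compact action space.
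\bigskip

\noindent{\bf Keywords:} Markov decision processes. Absorbing model. Projection mapping. Uniform continuity. Points of continuity.
\bigskip

\noindent{\bf AMS 2020 subject classification:} 90C40, 60J05

\section{Introduction}

This paper concerns a Markov decision process (MDP) with Borel state and action spaces, a fixed initial distribution, and an isolated absorbing state $0$. The model is absorbing if the time $T$ needed to reach $0$ is integrable under every strategy. It is uniformly absorbing, a notion from \cite{FP}, if $T$ is uniformly integrable over the strategies. The projection mapping $O$ sends the strategic measure of a strategy, which is the law of the whole trajectory, to its occupation measure, which counts the expected visits to state-action pairs before absorption. Total costs are linear in the occupation measure, so $O$ governs how they depend on the strategy; see \cite{FR}.

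The main result of Piunovskiy and Zhang \cite[Theorem 2]{PZ} states that, for a semi-continuous absorbing model, $O$ is continuous in the weak topologies if and only if the model is uniformly absorbing. Semi-continuity means that the action space is compact and that the kernel is either setwise continuous in the action (S), or weakly continuous in the state and the action (W).

Several works complement this theorem. Under (S), Dufour and Prieto-Rumeau \cite{DP1} characterized uniform absorption by the weak-strong compactness of the space of occupation measures. In \cite{DP2} they showed that, under (S) or (W), weak compactness characterizes it too, which settled the problem left open in \cite{PZ}. They also treated state-dependent action sets and absorbing sets that are not isolated. Zhang and Zheng \cite{ZZ} obtained versions for subfamilies of strategies under (S). All these characterizations assume compact action sets and a continuous kernel. They also do not identify the points where $O$ is discontinuous, or the size of the discontinuity.

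Our first contribution removes semi-continuity altogether. Theorem \ref{t1} says that an absorbing model is uniformly absorbing if and only if $O$ is \emph{uniformly} continuous. In a semi-continuous model the strategic measures form a compact space, so this contains \cite[Theorem 2]{PZ}. The word ``uniformly'' cannot be dropped, as Example \ref{ex1} shows.

Our second and principal contribution is a local and exact form of that theorem. Let $w(x)$ be the supremum of the expected absorption times from the state $x$. If the kernel is setwise continuous in the action, then, with no compactness assumption, the jump of $O$ at the strategic measure of $\pi$ equals
\[
\lim_{n\to\infty}\EE^\pi[w(X_n)]+\EE^\pi\Big[\sum_{t\ge1}j(X_{t-1},A_t)\Big];
\]
see Theorem \ref{t2}. Here $j(x,a)$ is the upward jump at $a$ of the expected value of $w$ at the next state, regarded as a function of the action. The first term is the expected time that can be gained by deviating from $\pi$ arbitrarily late. The second is what can be gained by deviating arbitrarily little. For such kernels we deduce that the continuity of $O$ can be tested at the deterministic stationary strategies (Theorem \ref{t3}).

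For all semi-continuous absorbing models we also compute the largest jump (Theorem \ref{t4}). The local formula, however, does not extend to (W). We construct a model satisfying (W) in which $O$ is discontinuous, although it is continuous at every Markov strategy and at every nonrandomized strategy.

Some ingredients are classical. The first term above is the quantity in the equalizing condition of Dubins and Savage \cite{DS}, and identity (\ref{id}) below underlies their characterization of optimal strategies. Lemma \ref{l3} is a variant of results of Sch\"al \cite{Schal} and Nowak \cite{Nowak}; see also \cite{Balder}. The Lyapunov condition in Theorem \ref{t3} is modelled on that of Hordijk \cite{Hordijk}. For countable communicating models, Cavazos-Cadena and Hern\'andez-Lerma \cite{CH} showed that Hordijk's condition is equivalent to the existence of a unique invariant distribution depending continuously on the stationary strategy.

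Section \ref{s2} introduces the model, and Section \ref{s3} collects the known results that we use. The theorems are stated in Section \ref{s4} and illustrated in Section \ref{s5}. Section \ref{s6} contains the proofs, and Section \ref{s7} concludes.

\section{Model description}\label{s2}

The setting is that of \cite{PZ}. The state space $\X$ and the action space $\A$ are nonempty Borel subsets of Polish spaces, and $p(dy|x,a)$ is a Borel stochastic kernel on $\X$ given $\X\times\A$. Every action is available at every state. The state $0$ is isolated, $p(\{0\}|0,a)\equiv1$, and $\Y:=\X\setminus\{0\}$. We write
\[
pu(x,a):=\int_\X u(y)p(dy|x,a),\qquad \langle\eta,g\rangle:=\int g\,d\eta .
\]
The indicator function is denoted by $\I$, and the total variation norm of a measure by $\|\cdot\|$. In upper and lower limits such as $\limsup_{b\to a}$, the value $b=a$ is always allowed.

The coordinates on ${\bf H}:=\X\times(\A\times\X)^\infty$ are $X_0,A_1,X_1,\dots$. A strategy $\pi$ is a sequence of Borel kernels $\pi_t(da|x_0,a_1,\dots,x_{t-1})$, $t\ge1$. It is Markov if each $\pi_t$ depends only on $x_{t-1}$, and nonrandomized if all these kernels are Dirac measures. A deterministic stationary strategy applies the action $\varphi(x_{t-1})$ for a Borel mapping $\varphi:\X\to\A$. The set of these strategies is $\Phi$.

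The initial distribution $\PP_0$ is fixed. The law of the trajectory under $\pi$ is the strategic measure $\PP^\pi$, with expectation $\EE^\pi$. We write $\EE^\pi_x$ when the process starts at $x$ instead. Let $\cP$ be the set of all $\PP^\pi$. For $\PP\in\cP$, with expectation $\EE_\PP$, and a function $f\ge0$ on $\X\times\A$, put
\[
S_\PP(f):=\EE_\PP\Big[\sum_{t\ge1}f(X_{t-1},A_t)\Big].
\]
Let $T:=\inf\{t\ge0:X_t=0\}$ and
\[
\gamma_n:=\sup_{\PP\in\cP}\EE_\PP[(T-n)^+],\qquad\gamma:=\lim_{n\to\infty}\gamma_n .
\]

\begin{definition}
The model is absorbing if $\EE_\PP[T]<\infty$ for all $\PP\in\cP$. It is uniformly absorbing if, in addition, $\gamma=0$.
\end{definition}

In an absorbing model, the occupation measure $O(\PP)$ is the finite measure on $\Y\times\A$ given by $O(\PP)(\Gamma):=S_\PP(\I_\Gamma)$. Its total mass is $\EE_\PP[T]$. Unless stated otherwise, $\cP$ and ${\cal D}:=O(\cP)$ carry their weak topologies, which are metrizable.

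\begin{definition}
The kernel is setwise continuous if $pu(x,\cdot)$ is continuous on $\A$ for every $x\in\X$ and every bounded Borel $u$. The model satisfies {\rm(S)} if $\A$ is compact and the kernel is setwise continuous. It satisfies {\rm(W)} if $\A$ is compact and $pu$ is continuous on $\X\times\A$ for every bounded continuous $u$. It is semi-continuous if it satisfies {\rm(S)} or {\rm(W)}.
\end{definition}

Uniform continuity is understood in the uniform structures that define the weak topologies.

\begin{definition}
The mapping $O$ is weakly uniformly continuous if the following holds. For every bounded continuous $g$ on $\Y\times\A$ and every $\varepsilon>0$, there are $\delta>0$ and bounded continuous functions $f_1,\dots,f_m$ on $\bf H$ such that, for all $\PP,\QQ\in\cP$,
\[
\max_i|\EE_\PP[f_i]-\EE_\QQ[f_i]|<\delta\ \Longrightarrow\ |\langle O(\PP),g\rangle-\langle O(\QQ),g\rangle|<\varepsilon .
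\]
\end{definition}

To measure discontinuities, fix a compatible metric on $\Y\times\A$. Let $\beta(\eta,\eta')$ be the supremum of $|\langle\eta,g\rangle-\langle\eta',g\rangle|$ over the $1$-Lipschitz functions $g$ with $|g|\le1$. This distance metrizes the weak topology on $\cal D$; see \cite[Theorem 8.3.2]{Bog}.

\begin{definition}
The jump and the total variation jump of $O$ at $\PP\in\cP$ are
\[
J(\PP):=\limsup_{\QQ\to\PP}\beta(O(\QQ),O(\PP)),\qquad
J_{\rm TV}(\PP):=\limsup_{\|\QQ-\PP\|\to0}\|O(\QQ)-O(\PP)\|,
\]
where $\QQ$ ranges over $\cP$.
\end{definition}
Thus $O$ is continuous at $\PP$ exactly when $J(\PP)=0$. By Lemma \ref{l2} below, $J$ does not depend on the chosen metric.

\section{Some relevant facts}\label{s3}

\subsection{Facts about strategic measures}

\begin{proposition}\label{p1}
\begin{itemize}
\item[(a)] A probability measure on $\bf H$ belongs to $\cP$ if and only if $X_0$ has law $\PP_0$ and, for each $t\ge1$, the conditional law of $X_t$ given $(X_0,A_1,\dots,X_{t-1},A_t)$ is $p(\cdot|X_{t-1},A_t)$.
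\item[(b)] For every strategy there is a Markov strategy that gives each pair $(X_{t-1},A_t)$ the same law.
\item[(c)] If the model is semi-continuous, then $\cP$ is compact.
\end{itemize}
\end{proposition}
\noindent\textit{Proof.} See \cite[Section 3.5]{DY} for (a) and \cite[Proposition 9.1]{BS} for (b). Part (c) follows from \cite[Theorems 5.6 and 6.6]{Schal}. \hfill$\Box$
\medskip

By (a), $\cP$ is closed under countable mixtures. It also contains the law of any process whose actions are chosen from the past by universally measurable rules, possibly with auxiliary randomization. Moreover, a universally measurable $\varphi:\X\to\A$ has the same strategic measure as some element of $\Phi$. Indeed, it suffices to modify $\varphi$ on a set that is null for $\sum_t2^{-t}\PP^\varphi(X_t\in\cdot)$. We use these observations without further comment.

\subsection{Facts about optimal control problems}

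\begin{proposition}\label{p2}
Let $r$ and $c$ be $[0,\infty)$-valued Borel functions on $\X\times\A$, and let $\varepsilon>0$.
\begin{itemize}
\item[(a)] The function $V(x):=\sup_\pi\EE_x^\pi[\sum_{t\ge1}r(X_{t-1},A_t)]$ is upper semianalytic and satisfies $V=\sup_a(r+pV)$. It is the increasing limit of the functions $V_0:=0$, $V_{n+1}:=\sup_a(r+pV_n)$. There is a universally measurable strategy, called $\varepsilon$-optimal, whose reward from $x$ is at least $V(x)-\varepsilon$ if $V(x)<\infty$, and at least $1/\varepsilon$ otherwise.
\item[(b)] The function $v(x):=\inf_\pi\EE_x^\pi[\sum_{t\ge1}c(X_{t-1},A_t)]$ is universally measurable and satisfies $v=\inf_a(c+pv)$. There is a universally measurable $\varphi$ with $(c+pv)(x,\varphi(x))\le v(x)+\varepsilon$ for all $x$, and such that $\varphi(x)$ attains the infimum whenever it is attained.
\item[(c)] For $\alpha\in(0,1)$ and an analytic set $B\subseteq\X$, some universally measurable deterministic stationary strategy maximizes $\EE_x^\pi[\sum_{t\ge0}\alpha^t\I_B(X_t)]$ to within $\varepsilon$ for all $x$.
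\end{itemize}
\end{proposition}
\noindent\textit{Proof.} See Corollary 9.4.1 and Propositions 7.50, 9.8, 9.14, 9.19 and 9.20 of \cite{BS}. \hfill$\Box$
\medskip

Suppose that $S_\PP(r)<\infty$ for all $\PP\in\cP$. Then $\sup_\PP S_\PP(r)<\infty$, since otherwise a mixture $\sum_k2^{-k}\PP_k$ with $S_{\PP_k}(r)\ge2^k$ would have infinite reward. By Proposition \ref{p2}(a), this supremum is $\langle\PP_0,V\rangle$. As $pV\le V$, the sequence $\EE_\PP[V(X_n)]$ is finite and nonincreasing. In particular, $V(X_n)<\infty$ almost surely, and we may define
\[
\ell_r(\PP):=\lim_{n\to\infty}\EE_\PP[V(X_n)].
\]
When $V(x)<\infty$, put
\[
e_r(x,a):=V(x)-r(x,a)-pV(x,a),\qquad j_r(x,a):=\limsup_{b\to a}pV(x,b)-pV(x,a).
\]
When $V(x)=\infty$, put $e_r(x,a)=j_r(x,a):=0$. Both functions are finite and nonnegative. Summing the equalities $\EE_\PP[V(X_{t-1})]-\EE_\PP[V(X_t)]=\EE_\PP[(r+e_r)(X_{t-1},A_t)]$ gives
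\begin{equation}\label{id}
\langle\PP_0,V\rangle=S_\PP(r)+S_\PP(e_r)+\ell_r(\PP),\qquad\PP\in\cP .
\end{equation}

For an absorbing model and $r(x,a)=\I_\Y(x)$, we write $w,\ell,e,j$ in place of $V,\ell_r,e_r,j_r$. Thus $w(x)=\sup_\pi\EE^\pi_x[T]$. With $C:=\langle\PP_0,w\rangle<\infty$, Markov's inequality gives
\begin{equation}\label{markov}
\PP(T>n)\le C/n,\qquad\PP\in\cP,\ n\ge1 .
\end{equation}

\section{Main results}\label{s4}

The first theorem needs neither compactness nor continuity.

\begin{theorem}\label{t1}
For an absorbing model, the following statements are equivalent.
\begin{itemize}
\item[(a)] The model is uniformly absorbing.
\item[(b)] $O$ is weakly uniformly continuous.
\item[(c)] $O$ is uniformly continuous for the total variation norms on $\cP$ and $\cal D$.
\end{itemize}
\end{theorem}
The proof is in Subsection \ref{ss1}. On a compact space continuity is automatically uniform, so Proposition \ref{p1}(c) and Theorem \ref{t1} give back \cite[Theorem 2]{PZ}.

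The second theorem describes $O$ near each individual strategic measure.

\begin{theorem}\label{t2}
Let the model be absorbing, and let $\PP\in\cP$.
\begin{itemize}
\item[(a)] $J_{\rm TV}(\PP)=\ell(\PP)\le J(\PP)$.
\item[(b)] If the kernel is setwise continuous, then $w$ and $j$ are Borel, and
\begin{equation}\label{jump}
J(\PP)=\ell(\PP)+\langle O(\PP),j\rangle .
\end{equation}
Hence $O$ is continuous at $\PP$ if and only if $\EE_\PP[w(X_n)]\to0$ and, for $O(\PP)$-almost all $(x,a)$, the function $pw(x,\cdot)$ is continuous at $a$.
\end{itemize}
\end{theorem}

We derive (b) from a formula for total rewards, in which absorption plays no role and the reward may be unbounded. For nonnegative rewards, it gives a necessary and sufficient condition at each point, whereas Condition (C) of \cite{Schal} is a sufficient condition imposed uniformly over the strategies.

\begin{proposition}\label{p3}
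Let the kernel be setwise continuous. Let $r$ be a $[0,\infty)$-valued Borel function that is continuous in $a$, with $S_\QQ(r)<\infty$ for all $\QQ\in\cP$. Then $V$ and $j_r$ are Borel and, for every $\PP\in\cP$,
\[
\liminf_{\QQ\to\PP}S_\QQ(r)=S_\PP(r),\qquad
\limsup_{\QQ\to\PP}S_\QQ(r)=S_\PP(r)+\ell_r(\PP)+S_\PP(j_r).
\]
\end{proposition}
Proposition \ref{p3} and Theorem \ref{t2} are proved in Subsection \ref{ss2}. They lead to the following criteria for global continuity.

\begin{theorem}\label{t3}
Let the model be absorbing, with a setwise continuous kernel.
\begin{itemize}
\item[(a)] $J(\PP)$ depends on $\PP$ only through $O(\PP)$, and $\sup_{\PP\in\cP}J(\PP)=\sup_{\varphi\in\Phi}J(\PP^\varphi)$. In particular, $O$ is continuous if and only if it is continuous at $\PP^\varphi$ for each $\varphi\in\Phi$.
\item[(b)] $O$ is continuous if and only if there is a Borel function $\mu:\X\to[0,\infty]$ with $\mu(0)=0$ and $\langle\PP_0,\mu\rangle<\infty$ such that
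\begin{itemize}
\item[(L1)] $\I_\Y(x)+p\mu(x,a)\le\mu(x)$ for all $(x,a)$;
\item[(L2)] $p\mu(x,\cdot)$ is continuous whenever $\mu(x)<\infty$;
\item[(L3)] $\EE^\varphi[\mu(X_n)]\to0$ for each $\varphi\in\Phi$.
\end{itemize}
\end{itemize}
\end{theorem}
The proof is in Subsection \ref{ss3}. The last theorem returns to semi-continuous models and separates (S) from (W).

\begin{theorem}\label{t4}
\begin{itemize}
\item[(a)] In a semi-continuous absorbing model, $\max_{\PP\in\cP}J(\PP)=\gamma$. Moreover, there are $\varphi_n\in\Phi$ and $\PP\in\cP$ with $\PP^{\varphi_n}\to\PP$ and $\EE^{\varphi_n}[T]\to\EE_\PP[T]+\gamma$.
\item[(b)] In an absorbing model satisfying {\rm(S)}, $J(\PP^\varphi)=\gamma$ for some $\varphi\in\Phi$.
\item[(c)] There is an absorbing model satisfying {\rm(W)} in which $O$ is discontinuous, but is continuous at $\PP^\pi$ whenever $\pi$ is Markov or nonrandomized. In this model, every point of discontinuity has the same occupation measure as some point of continuity.
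\end{itemize}
\end{theorem}
The proof is in Subsection \ref{ss4}.

\section{Examples}\label{s5}

In each example, any probability not assigned explicitly goes to the state $0$. The first two examples show that each term in (\ref{jump}) can be the only cause of a discontinuity. The first also shows that \cite[Theorem 2]{PZ} fails for noncompact $\A$.

\begin{example}\label{ex1}\rm
Let $\X=\{0,s,y_1,y_2,\dots\}$ and $\A=\{1,2,\dots\}$ be discrete, and let $\PP_0=\delta_s$. Put $p(y_k|s,k)=1/k$ and $p(y_k|y_k,a)=1-1/k$. Then $w(y_k)=k$, $w(s)=2$ and $j\equiv0$. Moreover,
\[
\EE^\pi[w(X_n)]=\EE^\pi[(T-n)^+]=\sum_k\pi_1(k|s)(1-1/k)^{n-1},\qquad n\ge2 .
\]
This tends to $0$ for each $\pi$, so $O$ is continuous by Theorem \ref{t2}. Nevertheless, $\gamma=1$.

Now compactify $\A$ by an action $\infty$ with $p(0|s,\infty)=1$. The new model satisfies (S), and still $\ell\equiv0$. However, $j(s,\infty)=1$, and $j$ vanishes elsewhere. Hence $J(\PP^\pi)=\pi_1(\infty|s)$.
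\end{example}

\begin{example}\rm
The main example of \cite{PZ} has $\X=\{0,1,\dots\}$, $\A=\{1,2\}$ and $\PP_0=\delta_1$. For $x\ge1$, its transitions are $p(x|x,1)=1-2^{-x}$ and $p(x+1|x,2)=1/2$. By \cite[Lemma 1]{PZ}, $w(x)=2+2^x$ on $\Y$. Clearly $j\equiv0$. For $u(x):=2^x\I_\Y(x)$ we have $pu(x,1)=u(x)-1$ and $pu(x,2)=u(x)$ on $\Y$. Therefore
\[
J(\PP)=\lim_{n\to\infty}\EE_\PP[u(X_n)]=2-O(\PP)(\Y\times\{1\}).
\]
So $O$ is continuous precisely at those strategies that use action $1$ twice on average before absorption.
\end{example}

The third example is the model of Theorem \ref{t4}(c).

\begin{example}\label{ex3}\rm
Let $U_k$ be the set of the $2^k$ binary words $u_1\dots u_{2k}$ with $u_{2i-1}=u_{2i}$ for all $i$. Let ${\bf Z}_k$ be the finite set of pairs $(k,u)$, where $u$ is a nonempty binary word of length at most $2k$. The model is as follows.
\begin{itemize}
\item $\X=\{0,s,z,y_1,y_2,\dots\}\cup\bigcup_{k\ge1}{\bf Z}_k$, and $\PP_0=\delta_s$. All states except $z$ are isolated. The sets $\{z\}\cup\bigcup_{k>K}{\bf Z}_k$, $K\ge1$, form a base of neighbourhoods of $z$.
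\item $\A=\{1,2,\dots,\infty\}\times\{0,1\}$, the first factor being the one-point compactification of the positive integers. We write $A_t=(\kappa_t,b_t)$.
\item At $s$, an action $(k,b)$ with $k<\infty$ leads to $(k,u)$, with $u$ uniformly distributed on $U_k$. An action $(\infty,b)$ leads to $z$.
\item At $z$, the process stays with probability $1/2$.
\item At $(k,u)$, only the bit $b$ of the action matters. If $b$ differs from the first letter of $u$, the next state is $z$ with probability $1/2$. If they agree and $u$ has at least two letters, then with probability $1/2$ the next state is $(k,u')$, where $u'$ is $u$ without its first letter. If they agree and $u$ has one letter, the next state is $y_k$ with probability $1/(2k)$, and $z$ with probability $1/2-1/(2k)$.
\item At $y_k$, the process stays with probability $1-1/L_k$, where $L_k:=2+k4^k$.
\end{itemize}
\end{example}
The long delay at $y_k$ is available only to a controller who copies a random word. As $k\to\infty$ the word disappears from the state, but it remains visible in the law of the actions.

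\section{Proof of the statements}\label{s6}

\subsection{Proof of Theorem \ref{t1}}\label{ss1}

\noindent\textit{Proof of Theorem \ref{t1}.} Let $O_n(\PP)$ be the part of $O(\PP)$ coming from the steps $t=1,\dots,n$. Then
\begin{equation}\label{trunc}
\|O(\PP)-O_n(\PP)\|=\EE_\PP[(T-n)^+],\qquad\|O_n(\PP)-O_n(\QQ)\|\le n\|\PP-\QQ\| .
\end{equation}
Since $0$ is isolated, a bounded continuous $g$ on $\Y\times\A$ remains continuous when extended by $g(0,a):=0$. Hence $\langle O_n(\PP),g\rangle$ is the expectation of the bounded continuous function $\sum_{t\le n}g(X_{t-1},A_t)$. So $O_n$ is uniformly continuous in both senses. Under (a), $O_n\to O$ in norm, uniformly on $\cP$, and (b) and (c) follow.

Conversely, each of (b) and (c) implies that, for every bounded continuous $g$,
\begin{equation}\label{star}
\|\PP_n-\QQ_n\|\to0\ \Longrightarrow\ \langle O(\PP_n),g\rangle-\langle O(\QQ_n),g\rangle\to0 .
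\end{equation}
If $\A$ is a singleton, then so is $\cP$, and (a) holds. Otherwise, choose $a^+\ne a^-$ and a continuous $h:\A\to[0,1]$ with $h(a^+)=1$ and $h(a^-)=0$.

Take a strategy whose strategic measure $\PP_n$ satisfies $m_n:=\EE_{\PP_n}[(T-n)^+]\ge\gamma-1/n$. Define $\PP_n^\pm$ by changing this strategy only on the event $\{X_n\ne0\}$, where the action $a^\pm$ is now used at all steps $t>n$. By (\ref{markov}), the measures $\PP_n,\PP_n^+,\PP_n^-$ are within $2C/n$ of each other in norm. They also have the same image under $O_n$. Put $m_n^+:=\EE_{\PP_n^+}[(T-n)^+]$. Then
\[
\langle O(\PP_n^+),h\rangle-\langle O(\PP_n^-),h\rangle=m_n^+,\qquad
\langle O(\PP_n),1\rangle-\langle O(\PP_n^+),1\rangle=m_n-m_n^+ .
\]
By (\ref{star}) both quantities tend to $0$. Hence $m_n\to0$, and $\gamma=0$. \hfill$\Box$

\subsection{Proof of Proposition \ref{p3} and Theorem \ref{t2}}\label{ss2}

We begin by reducing the jumps of $O$ to those of its total mass.

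\begin{lemma}\label{l2}
In an absorbing model,
\[
J(\PP)=\limsup_{\QQ\to\PP}\EE_\QQ[T]-\EE_\PP[T],\qquad
J_{\rm TV}(\PP)=\limsup_{\|\QQ-\PP\|\to0}\EE_\QQ[T]-\EE_\PP[T].
\]
\end{lemma}
\noindent\textit{Proof.} The test function $g\equiv1$ gives ``$\ge$''. By (\ref{trunc}),
\[
\beta(O(\QQ),O(\PP))\le\beta(O_n(\QQ),O_n(\PP))+\EE_\QQ[T]-\EE_\QQ[T\wedge n]+\EE_\PP[(T-n)^+].
\]
The mappings $O_n$ and $\QQ\mapsto\EE_\QQ[T\wedge n]$ are continuous. Letting $\QQ\to\PP$ and then $n\to\infty$ gives ``$\le$''. The same argument applies to the total variation norm. \hfill$\Box$
\medskip

Fix a totally bounded compatible metric $\rho$ on $\A$, and a dense sequence $\A_0=\{a^1,a^2,\dots\}$ in $\A$, with repetitions allowed. For a function $f$ on $\X\times\A$, put $f_*(x,a):=\liminf_{b\to a}f(x,b)$.

\begin{lemma}\label{l3}
Let the kernel be setwise continuous, and let $\PP_k\to\PP$ in $\cP$. If $f$ is a $[0,\infty)$-valued Borel function that is upper semicontinuous in $a$, then $f_*$ is Borel and
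\[
\liminf_{k\to\infty}S_{\PP_k}(f)\ge S_\PP(f_*).
\]
\end{lemma}
\noindent\textit{Proof.} Put $f_m(x,a):=\min\{m,\ \inf_{b\in\A}[f(x,b)+m\rho(a,b)]\}$. By upper semicontinuity, the infimum may be restricted to $\A_0$, so $f_m$ is Borel. It is Lipschitz in $a$, and $f_m\uparrow f_*\le f$. In particular, $f_*$ is Borel.

Suppose that, for some $t\ge1$, the laws $\nu_k$ of $X_{t-1}$ under $\PP_k$ converge setwise to its law $\nu$ under $\PP$. This is true for $t=1$. We claim that
\begin{equation}\label{fatou}
\liminf_{k\to\infty}\EE_{\PP_k}[f(X_{t-1},A_t)]\ge\EE_\PP[f_*(X_{t-1},A_t)].
\end{equation}
The bounded $\rho$-uniformly continuous functions on $\A$ form a separable Banach space. The mapping $x\mapsto f_m(x,\cdot)$ into this space is Borel, since distances in it are suprema over $\A_0$. By Lusin's theorem, for each $\varepsilon>0$ this mapping is continuous on some closed set $F\subseteq\X$ with $\nu(\X\setminus F)<\varepsilon$.

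The function equal to $f_m$ on $F\times\A$ and to $m$ elsewhere is bounded, lower semicontinuous on $\X\times\A$, and not smaller than $f_m$. Weak convergence and $\nu_k(\X\setminus F)\to\nu(\X\setminus F)$ therefore give
\[
\liminf_{k\to\infty}\EE_{\PP_k}[f_m(X_{t-1},A_t)]\ge\EE_\PP[f_m(X_{t-1},A_t)]-m\varepsilon .
\]
Letting $\varepsilon\to0$ and then $m\to\infty$ proves (\ref{fatou}).

For a Borel set $B$, apply (\ref{fatou}) to $p(B|x,a)$ and to $p(\X\setminus B|x,a)$, which are continuous in $a$. This shows that the laws of $X_t$ converge setwise. By induction, (\ref{fatou}) holds for all $t$, and Fatou's lemma for series completes the proof. \hfill$\Box$
\medskip

We shall also use Fatou's lemma for varying measures. If probability measures $\nu_k$ converge setwise to $\nu$, and $u_k\ge0$ are measurable, then
\begin{equation}\label{sf}
\liminf_k\langle\nu_k,u_k\rangle\ge\langle\nu,\liminf_ku_k\rangle .
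\end{equation}
This follows from the bound $u_k\ge\min\{m,\inf_{i\ge m}u_i\}$ for $k\ge m$. Consequently, $\langle\nu_k,u_k\rangle\to\langle\nu,u\rangle$ if $u_k\to u$ pointwise and boundedly.
\medskip

\noindent\textit{Proof of Proposition \ref{p3}.} For a Borel function $u\ge0$, the function $pu$ is the increasing limit of $p(u\wedge m)$, so it is lower semicontinuous in $a$. Hence the suprema defining $V_n$ in Proposition \ref{p2}(a) may be restricted to $\A_0$, and $V_n$ and $V$ are Borel. It follows that $e_r$ is Borel and upper semicontinuous in $a$. Since $r$ is continuous in $a$, we have $j_r=e_r-(e_r)_*$, which is Borel by Lemma \ref{l3}.

Lemma \ref{l3} with $f=r$ gives the assertion about the lower limit. Next, $S_\QQ(r)\le\langle\PP_0,V\rangle-S_\QQ(e_r)$ by (\ref{id}). Lemma \ref{l3} with $f=e_r$, followed by (\ref{id}) for $\PP$, gives
\[
\limsup_{\QQ\to\PP}S_\QQ(r)\le\langle\PP_0,V\rangle-S_\PP((e_r)_*)=S_\PP(r)+\ell_r(\PP)+S_\PP(j_r).
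\]

It remains to prove the reverse inequality. Let $\PP=\PP^\pi$. We shall perturb the actions of $\pi$ slightly, and switch to a nearly optimal strategy as soon as $V$ becomes large or a distant time is reached.

\smallskip
\noindent\emph{Step 1: perturbing the actions.} Let $\psi_k(x,a)$ be the first $b\in\A_0$ such that
\[
\rho(a,b)<1/k\quad\text{and}\quad e_r(x,b)<(e_r)_*(x,a)+1/k .
\]
These inequalities define a nonempty open subset of $\A$, so $\psi_k$ is well defined. It is Borel. Put
\[
r_k(x,a):=r(x,\psi_k(x,a)),\qquad p_k(\cdot|x,a):=p(\cdot|x,\psi_k(x,a)).
\]
For each $(x,a)$, we have $r_k(x,a)\to r(x,a)$, and $p_k(\cdot|x,a)\to p(\cdot|x,a)$ setwise. If $V(x)<\infty$, then $e_r(x,\psi_k(x,a))\to(e_r)_*(x,a)$ gives $p_kV(x,a)\to pV(x,a)+j_r(x,a)$. For $M>0$, we subtract the convergent integrals of the bounded function $V\I\{V\le M\}$ and obtain
\begin{equation}\label{escape}
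\liminf_{k\to\infty}p_k(V\I\{V>M\})(x,a)\ge j_r(x,a)\qquad\text{if }V(x)<\infty .
\end{equation}

Let $\widetilde\PP_k$, with expectation $\widetilde\EE_k$, be the law of the trajectory when $\pi$ is used in the model with kernel $p_k$. For each $t$, the law of $(X_0,A_1,\dots,X_t)$ under $\widetilde\PP_k$ converges setwise to its law under $\PP$. This follows by induction on $t$. Indeed, for a bounded Borel function $f$, the functions
\[
h\longmapsto\int_\A\int_\X f(h,a,y)\,p_k(dy|x_{t-1},a)\,\pi_t(da|h),\qquad h=(x_0,a_1,\dots,x_{t-1}),
\]
converge pointwise and boundedly to the same expression with $p$. So the consequence of (\ref{sf}) noted above applies.

\smallskip
\noindent\emph{Step 2: switching.} Fix $N\ge1$ and $M>0$, and put
\[
G_t:=\{V(X_0)\le M,\dots,V(X_t)\le M\},\qquad\tau:=N\wedge\inf\{t\ge0:V(X_t)>M\}.
\]
Control the original model as follows. At each step $t\le\tau$, draw an auxiliary action $A'_t$ from $\pi_t(\cdot|X_0,A'_1,\dots,X_{t-1})$, and apply $A_t=\psi_k(X_{t-1},A'_t)$. From time $\tau$ on, use a $(1/k)$-optimal strategy started afresh at $X_\tau$. Let $\QQ_k\in\cP$ be the law of the resulting process $(X_0,A_1,X_1,\dots)$.

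Up to time $\tau$, the process $(X_0,A'_1,X_1,\dots)$ is distributed as the trajectory under $\widetilde\PP_k$. Also, $V(X_\tau)<\infty$ almost surely, because $\QQ_k\in\cP$. For $1\le t\le N$ we have $\{\tau\ge t\}=G_{t-1}$, and
\[
V(X_\tau)\ge\sum_{t=1}^N\I_{G_{t-1}}V(X_t)\I\{V(X_t)>M\}+\I_{G_N}V(X_N).
\]
Therefore
\[
S_{\QQ_k}(r)+\frac1k\ge\widetilde\EE_k\Big[\sum_{t=1}^N\I_{G_{t-1}}\big(r_k+p_k(V\I\{V>M\})\big)(X_{t-1},A_t)+\I_{G_N}V(X_N)\Big].
\]
By Step 1, (\ref{sf}) and (\ref{escape}),
\begin{equation}\label{lower}
\liminf_{k\to\infty}S_{\QQ_k}(r)\ge\EE_\PP\Big[\sum_{t=1}^N\I_{G_{t-1}}(r+j_r)(X_{t-1},A_t)+\I_{G_N}V(X_N)\Big].
\end{equation}

\smallskip
\noindent\emph{Step 3: closeness to $\PP$.} Fix a compatible metric on $\X$. Bounded Lipschitz functions for a product metric on $\bf H$ generate the weak topology, and each of them is a uniform limit of Lipschitz functions of finitely many coordinates. Hence $\PP$ has a base of neighbourhoods
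\[
{\cal U}=\{\QQ\in\cP:|\EE_\QQ[f_i]-\EE_\PP[f_i]|<\varepsilon,\ i=1,\dots,m\},
\]
where $|f_i|\le1$ and $f_i$ is a uniformly continuous function of $(X_0,A_1,\dots,X_{N_0})$ for some $N_0$.

Fix $\cal U$, and let $N\ge N_0$. On $G_N$ no switch occurs before time $N$, and $\rho(A_t,A'_t)<1/k$ for $t\le N$. By uniform continuity and Step 1,
\[
\EE_{\QQ_k}[f_i\I_{G_N}]\to\EE_\PP[f_i\I_{G_N}],\qquad\QQ_k(G_N)=\widetilde\PP_k(G_N)\to\PP(G_N).
\]
So $\limsup_k|\EE_{\QQ_k}[f_i]-\EE_\PP[f_i]|\le2(1-\PP(G_N))$. Since $\PP(G_N)\uparrow1$ as $M\to\infty$, for every large $M$ we have $\QQ_k\in\cal U$ for all large $k$. Thus $\sup_{\QQ\in\cal U}S_\QQ(r)$ is at least the right-hand side of (\ref{lower}). Letting $M\to\infty$ and then $N\to\infty$ gives
\[
\sup_{\QQ\in\cal U}S_\QQ(r)\ge S_\PP(r)+S_\PP(j_r)+\ell_r(\PP).
\]
As $\cal U$ was arbitrary, the proof is complete. \hfill$\Box$
\medskip

\noindent\textit{Proof of Theorem \ref{t2}.} (a) Let $\|\PP_k-\PP\|\to0$. The function $e\ge0$ is universally measurable, so truncating it and the series gives $\liminf_kS_{\PP_k}(e)\ge S_\PP(e)$. By (\ref{id}),
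\[
\limsup_k\EE_{\PP_k}[T]\le C-S_\PP(e)=\EE_\PP[T]+\ell(\PP).
\]
For the reverse bound, let $\PP=\PP^\pi$. Define $\PP_n$ by following $\pi$, except that on $\{X_n\ne0\}$ we switch at time $n$ to a $(1/n)$-optimal strategy for $w$. Then $\|\PP_n-\PP\|\le2C/n$, and
\[
\EE_{\PP_n}[T]\ge\EE_\PP[T\wedge n]+\EE_\PP[w(X_n)]-1/n\longrightarrow\EE_\PP[T]+\ell(\PP).
\]
Convergence in norm implies weak convergence, so Lemma \ref{l2} gives both assertions.

(b) Apply Proposition \ref{p3} with $r=\I_\Y$, and then Lemma \ref{l2}. Since $j(0,\cdot)=0$, we have $S_\PP(j)=\langle O(\PP),j\rangle$. Finally, $pw(x,\cdot)$ is lower semicontinuous. So, when $w(x)<\infty$, it is continuous at $a$ exactly when $j(x,a)=0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}\label{ss3}

\noindent\textit{Proof of Theorem \ref{t3}.} (a) Put $c:=\I_\Y+e_*$, so that $c(0,\cdot)=0$. By (\ref{jump}), (\ref{id}) and $j=e-e_*$,
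\begin{equation}\label{cost}
J(\PP)=C-\langle O(\PP),c\rangle .
\end{equation}
Thus $J(\PP)$ is a function of $O(\PP)$. Take $v$ and $\varphi$ from Proposition \ref{p2}(b) for this cost $c$. At $x=0$ the infimum is attained, so $(c+pv)(x,\varphi(x))\le v(x)+\varepsilon\I_\Y(x)$ for all $x$. Iterating and using $v\ge0$, we get
\[
S_{\PP^\varphi}(c)\le\langle\PP_0,v\rangle+\varepsilon\EE^\varphi[T]\le\inf_{\PP\in\cP}S_\PP(c)+\varepsilon C .
\]
By (\ref{cost}), $J(\PP^\varphi)\ge\sup_\PP J(\PP)-\varepsilon C$, which proves (a).

(b) Suppose that $\mu$ exists. Iterating (L1) shows that $w\le\mu$, and that $\mu(X_t)<\infty$ almost surely under every $\PP\in\cP$. Let $u:=\mu-w$ on $\{\mu<\infty\}$, and $u:=0$ elsewhere. If $\mu(x)<\infty$, then $p\mu(x,\cdot)=pw(x,\cdot)+pu(x,\cdot)$. Both summands are lower semicontinuous, and their sum is finite and continuous, so both are continuous. Hence $j(x,\cdot)=0$. By (\ref{jump}) and (L3), $J(\PP^\varphi)=0$ for all $\varphi\in\Phi$, and $O$ is continuous by (a).

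Conversely, let $O$ be continuous. Then $\ell(\PP)=S_\PP(j)=0$ for all $\PP\in\cP$. The set
\[
B:=\{x:j(x,a)>0\text{ for some }a\}
\]
is analytic. By the Jankov--von Neumann theorem \cite[Proposition 7.49]{BS}, such an action $a$ can be selected universally measurably on $B$. If $\PP(X_t\in B)>0$ for some $\PP$ and $t$, using this selector at step $t+1$ would give $\QQ\in\cP$ with $S_\QQ(j)>0$. So $\PP(X_t\in B)=0$ for all $\PP$ and $t$.

As in \cite{DP1}, consider the reference kernel $\bar p(\cdot|x):=\sum_{i\ge1}2^{-i}p(\cdot|x,a^i)$. Put $\lambda:=\sum_{t\ge0}2^{-t-1}\PP_0\bar p^{\,t}$. The kernel $\bar p$ comes from a randomized strategy, so there is a Borel set $F_0\subseteq\{w<\infty\}\setminus B$ with $0\in F_0$ and $\lambda(F_0)=1$. Define
\[
F_{m+1}:=\{x\in F_m:\bar p(F_m|x)=1\},\qquad F:=\bigcap_mF_m .
\]
Since $\lambda\bar p\le2\lambda$, each $F_m$ has $\lambda$-measure $1$. Hence $\PP_0(F)=1$, and also $0\in F$. For $x\in F$ we have $p(F|x,a)=1$ for all $a\in\A_0$, and by continuity for all $a\in\A$.

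Let $\mu:=w$ on $F$, and $\mu:=\infty$ elsewhere. Then $\langle\PP_0,\mu\rangle=C$, and $p\mu=pw$ on $F\times\A$. Now (L1) follows from the optimality equation, (L2) from $F\cap B=\emptyset$, and (L3) from $\ell\equiv0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{t4}}\label{ss4}

In the definition of uniform absorption one may restrict attention to nonrandomized Markov strategies \cite{FP}. We need a reduction to deterministic stationary strategies that preserves the value of $\gamma$.

\begin{lemma}\label{l4}
In every absorbing model, $\lim_{n\to\infty}\sup_{\varphi\in\Phi}\EE^\varphi[(T-n)^+]=\gamma$.
\end{lemma}
\noindent\textit{Proof.} For $M>0$, put $\sigma_M(\PP):=\sum_{t\ge0}\PP(w(X_t)>M)$. The function $u:=w\wedge M$ satisfies
\[
\I\{x\in\Y,\ w(x)\le M\}+pu(x,a)\le u(x).
\]
So, from time $m$ on, the expected number of visits to $\Y\cap\{w\le M\}$ is at most $\EE_\PP[u(X_m)]\le MC/m$, by (\ref{markov}). Also, $\PP(w(X_t)>M)\le C/M$ for each $t$. Hence, for all $m,n\ge1$,
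\[
\EE_\PP[(T-m)^+]\le\sigma_M(\PP)+MC/m,\qquad\sigma_M(\PP)\le\EE_\PP[(T-n)^+]+nC/M .
\]
Proposition \ref{p2}(c) with $B=\{w>M\}$ and $\alpha\uparrow1$ shows that $\sup_{\PP\in\cP}\sigma_M(\PP)=\sup_{\varphi\in\Phi}\sigma_M(\PP^\varphi)$. Therefore
\[
\gamma_m\le\sup_{\varphi\in\Phi}\EE^\varphi[(T-n)^+]+nC/M+MC/m .
\]
Letting $m\to\infty$ and then $M\to\infty$ gives $\gamma\le\sup_{\varphi\in\Phi}\EE^\varphi[(T-n)^+]\le\gamma_n$ for every $n$. \hfill$\Box$
\medskip

\noindent\textit{Proof of Theorem \ref{t4}.} (a) Since $\EE_\QQ[T]\le\EE_\QQ[T\wedge n]+\gamma_n$ for all $n$, Lemma \ref{l2} gives $J\le\gamma$. By Lemma \ref{l4}, there are $\varphi_n\in\Phi$ with $\EE^{\varphi_n}[(T-n)^+]\ge\gamma-1/n$. By compactness, $\PP^{\varphi_n}$ converges to some $\PP\in\cP$ along a subsequence. For $n\ge m$ we have $T\ge T\wedge m+(T-n)^+$. So, along this subsequence,
\[
\liminf_n\EE^{\varphi_n}[T]\ge\EE_\PP[T\wedge m]+\gamma .
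\]
Letting $m\to\infty$ and using Lemma \ref{l2} and $J\le\gamma$, we obtain (a).

(b) In the proof of Theorem \ref{t3}(a), the function $c$ is lower semicontinuous in $a$. So is $pv$. Indeed, given $x$ and $a_k\to a$, the function $v$ agrees with one nonnegative Borel function almost everywhere for all the measures $p(\cdot|x,a_k)$ and $p(\cdot|x,a)$. Since $\A$ is compact, $\inf_a(c+pv)$ is attained at every $x$. That proof therefore works with $\varepsilon=0$, and gives $J(\PP^\varphi)=\sup_\PP J(\PP)=\gamma$.

(c) Consider Example \ref{ex3}. Its state space is countable, locally compact and metrizable, and its action space is compact. At $s$, we have $p(\cdot|s,(k,b))\to\delta_z$ weakly as $k\to\infty$. At the other isolated states, the kernel depends on the action only through its bit. From any state in ${\bf Z}_k$ and under any action, the process moves to $0$ with probability $1/2$, and into ${\bf Z}_k\cup\{z\}$ with probability at least $1/2-1/(2k)$. This gives continuity at $z$. So (W) holds.

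The state $y_k$ can be entered only at time $2k+1$. Put $q_k(\QQ):=\QQ(X_{2k+1}=y_k)$. Given $\kappa_1=k$ and the word drawn, the probability of reaching $y_k$ is at most
\begin{equation}\label{reach}
2^{-(2k-1)}\cdot\frac1{2k}=\frac{4^{-k}}k ,
\end{equation}
with equality if the word is copied. If the sojourn at each $y_k$ had mean $2$, then $T-1$ would be geometric with mean $2$ under every strategy. The actual mean is $L_k=2+k4^k$, so
\begin{equation}\label{mean}
\EE_\QQ[T]=3+\sum_{k\ge1}k4^kq_k(\QQ)\le4 .
\end{equation}
Thus the model is absorbing. The strategy that chooses $\kappa_1=k$ and copies the word satisfies $\EE[(T-n)^+]\ge(L_k-n)4^{-k}/k$, which tends to $1$ as $k\to\infty$. Hence $\gamma\ge1$, and $O$ is discontinuous by (a).

We now bound $J$. Fix $m\ge1$, $K\ge m$ and $\Gamma\subseteq U_m$, and put
\[
D:=\{X_{2m+1}\ne0,\ b_2b_3\dots b_{2m+1}\in\Gamma\}.
\]
Let $k>K$. Given $\kappa_1=k$, the first $2m$ letters of the word drawn are uniformly distributed on $U_m$. They lie outside $\Gamma$ with probability $1-2^{-m}|\Gamma|$, and in that case we use (\ref{reach}). If they lie in $\Gamma$ and $y_k$ is reached, then $D$ occurs and $2(k-m)$ letters remain at time $2m+1$. From such a state, $y_k$ is reached with probability at most $4^{m-k}/k$. Therefore
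\[
k4^kq_k(\QQ)\le(1-2^{-m}|\Gamma|)\,\QQ(\kappa_1=k)+4^m\,\QQ(\{\kappa_1=k\}\cap D).
\]
Summing over $k>K$ and using (\ref{mean}), we get
\[
\EE_\QQ[T]\le3+\sum_{k\le K}k4^kq_k(\QQ)+1-2^{-m}|\Gamma|+4^m\,\QQ(\{\kappa_1>K\}\cap D).
\]
All the events on the right are both open and closed, so the right-hand side is continuous in $\QQ$. Let $\QQ\to\PP$, apply Lemma \ref{l2} and (\ref{mean}), and then let $K\to\infty$. With
\[
\theta_m(u):=4^m\,\PP(\kappa_1=\infty,\ X_{2m+1}\ne0,\ b_2\dots b_{2m+1}=u),
\]
this yields $J(\PP)\le\sum_{u\in U_m\setminus\Gamma}2^{-m}+\sum_{u\in\Gamma}\theta_m(u)$. Minimizing over $\Gamma$ gives
\begin{equation}\label{hell}
J(\PP)\le\sum_{u\in U_m}\min\{2^{-m},\theta_m(u)\}\le2^{-m/2}\sum_{u\in U_m}\sqrt{\theta_m(u)} .
\end{equation}

Given $\kappa_1=\infty$, the event $\{X_{2m+1}\ne0\}$ has probability $4^{-m}$, and on it $X_1=\dots=X_{2m+1}=z$. If the strategy is nonrandomized, $\theta_m$ is therefore zero or a Dirac measure, and the last sum in (\ref{hell}) is at most $1$. If the strategy is Markov, let $\xi_t$ be the law of $b_t$ given $X_{t-1}=z$. Then $\theta_m(u)=\PP(\kappa_1=\infty)\prod_{i=1}^{2m}\xi_{i+1}(u_i)$, and the Cauchy--Schwarz inequality gives
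\[
\sum_{u\in U_m}\sqrt{\theta_m(u)}\le\prod_{i=1}^m\Big(\sqrt{\xi_{2i}(0)\xi_{2i+1}(0)}+\sqrt{\xi_{2i}(1)\xi_{2i+1}(1)}\Big)\le1 .
\]
In both cases $J(\PP)\le2^{-m/2}$ for all $m$, so $J(\PP)=0$. Finally, every occupation measure is that of a Markov strategy, by Proposition \ref{p1}(b). This proves the last assertion. \hfill$\Box$

\section{Conclusion}\label{s7}

For absorbing Borel models of the kind described in Section \ref{s2}, uniform absorption is equivalent to uniform continuity of the projection mapping, with no semi-continuity assumption. For setwise continuous kernels, formula (\ref{jump}) determines all the points of continuity and the size of every jump. Under (W), we have found the largest jump, the lower bound $J\ge\ell$ and the jumps in total variation, but not a formula for $J$ at each point. By Theorem \ref{t4}(c), such a formula cannot depend on the strategy only through its occupation measure. Finding one remains an open problem.

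\end{document}
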